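# LIMITS OF SUPERCONVERGENCE FOR OPTIMAL CONTROL PROBLEMS WITH SMALL CONTROL COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-d Poisson control problem with box constraints and cost parameter $\nu\le1$ is discretized by piecewise constant controls and linear finite elements. For fixed $\nu$, Meyer and Rösch obtained the order $h^2$ by projecting the discrete adjoint state. We determine how the error of this post-processing depends on $\nu$. For convex polygons, quasi-uniform meshes and targets bounded in $L^2$, it is at most $c\min\{1,h\nu^{-1/2},h^2\nu^{-3/2}\}$. On uniform meshes of the square, and for all small $h$ and $\nu$, this bound is attained by uniformly bounded targets which depend on $h$ and $\nu$. In this worst-case sense, post-processing gains nothing for $\nu\le h$. For $\nu\ge h$ it loses the factor $\nu^{-1/2}$ against variational discretization, and no other local post-processing of the discrete control and adjoint state does better. The upper and lower bounds extend to mass lumping and to every fixed symmetric positive quadrature rule that is exact for linear functions.

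**Keywords:** Linear-quadratic optimal control, control constraints, post-processing, superconvergence, Tikhonov parameter, lower error bounds.

**AMS subject classification:** 49M25, 65N15, 65N30

## 1. Introduction

We study the finite element approximation of the problem to minimize

$$J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

under the state equation

$$-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.2}$$

and the constraints

$$a\le u(x)\le b\quad\text{a.e. in }\Omega. \tag{1.3}$$

Here $\Omega\subset\mathbb R^2$ is a convex polygon, $a<b$ are real numbers, and $0<\nu\le1$. Our interest is in error bounds whose constants depend neither on the mesh size $h$ nor on $\nu$.

Piecewise constant controls converge with order $h$, see Falk [7] and Arada, Casas, and Tröltzsch [2]. Two approaches lead to the order $h^2$. In the variational discretization of Hinze [10], the control is the pointwise projection of a discrete adjoint state, and this function is integrated exactly. Meyer and Rösch [11] solve the problem with piecewise constant controls and apply the projection afterwards. Their analysis needs an assumption on the active set. It has been carried over to many other situations, for instance by Apel, Rösch, and Winkler [1]. Mass lumping is treated by Casas, Herzog, and Wachsmuth [3] and by Rösch and Wachsmuth [12].

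For fixed $\nu$, the two approaches have the same order. For variational discretization, the role of $\nu$ is also well studied. The argument in [10] gives the error $ch^2/\nu$, and further results are due to D. Wachsmuth [14], von Daniels and Hinze [6], and Gaspoz, Kreuzer, Veeser, and Wollner [8]. Estimates with explicit $\nu$ for piecewise constant controls are given by G. and D. Wachsmuth [15]. For $\nu=0$, Casas and Mateos [4] prove the order $h$ for the state. If one follows the constants through the proof in [11], one finds $ch^2\nu^{-3}$ for the post-processed control. We know of no sharp estimate for this control, and of no lower bound that separates it from variational discretization.

This paper provides both. The table lists bounds for the $L^2$-error of the control, valid on quasi-uniform meshes for targets in a fixed ball of $L^2(\Omega)$.

| | $h\le\nu$ | $h^2\le\nu\le h$ | $\nu\le h^2$ |
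|---|---|---|---|
| piecewise constant control | $h\nu^{-1/2}$ | $h\nu^{-1/2}$ | $1$ |
| post-processed control | $h^2\nu^{-3/2}$ | $h\nu^{-1/2}$ | $1$ |
| variational discretization | $h^2\nu^{-1}$ | $h^2\nu^{-1}$ | $1$ |

Our main result is that the middle row is attained on uniform meshes of the square, for all small $h$ and $\nu$, by targets depending on these parameters. For $\nu=h$, say, post-processing has the worst-case order $h^{1/2}$, whereas variational discretization has the order $h$.

The reason for the loss in the range $\nu\ge h$ is the following. The control may pass from $a$ to $b$ in a layer whose width is of order $\nu$. If the layer is parallel to the mesh lines, the quadrature errors at its edges can add up to a mass of order $h^2/\nu$. This mass pollutes the adjoint state far away from the place where it arises. The projection then multiplies the pollution by $1/\nu$ on a set whose measure is of order $\nu$.

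Section 2 describes the schemes and states the results. Auxiliary estimates are collected in section 3, and the upper bounds are proved in section 4. The lower bounds follow from two examples in section 5.

## 2. Discretization and main results

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the maximum norm. Let $S$ be the solution operator of (1.2), and let $\Pi(t)=\max(a,\min(b,t))$. It is convenient to work with the negative adjoint state $q=-p$. The unique solution of (1.1)–(1.3) is characterized by

$$\bar u=\Pi(\bar q/\nu),\qquad \bar y=S\bar u,\qquad \bar q=S(y_d-\bar y). \tag{2.1}$$

We make two assumptions on the discretization.

**(A1)** The triangulations $T_h$ of $\Omega$ are conforming, shape regular and quasi-uniform, with mesh size $h\le1$.

**(A2)** A quadrature rule on triangles is fixed. Its nodes lie in the closed triangle and its weights are positive. It is invariant under permutations of the barycentric coordinates and exact for linear polynomials.

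The composite rule is a positive measure $\mu$ on $\bar\Omega$. We set
$$\delta=\mu-dx,\qquad \|f\|_\mu^2=\int f^2\,d\mu,$$
and we write $\int_Tf\,d\delta$ for the error of the rule on the triangle $T$.

Let $V_h\subset H_0^1(\Omega)$ be the space of linear finite elements. For a function or a measure $m$, define $S_hm\in V_h$ by $(\nabla S_hm,\nabla v)=\int v\,dm$ for all $v\in V_h$. The discrete problem is

$$\min\ \frac12\|S_h(u\mu)-y_d\|^2+\frac\nu2\|u\|_\mu^2,\qquad a\le u\le b\ \text{ in all quadrature nodes}. \tag{2.2}$$

It is strictly convex. Its solution $u_h$ consists of the nodal values of the function $\tilde u$ determined by

$$\tilde u=\Pi(q_h/\nu),\qquad y_h=S_h(\tilde u\mu),\qquad q_h=S_h(y_d-y_h). \tag{2.3}$$

We call $\tilde u$ the post-processed control.

For the centroid rule, we identify $u_h$ with a piecewise constant function. Then (2.2) is exactly the scheme of [11], and $\tilde u$ is the control constructed there. In this case $\|\bar u-\tilde u\|_\mu$ is the supercloseness error of [11, Theorem 2.3], that is, the $L^2$-distance between $u_h$ and the centroid interpolant of $\bar u$.

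The vertex rule gives mass lumping. A rule of high degree gives an implementation of variational discretization by numerical integration. The exact variational discretization is

$$u^*=\Pi(q^*/\nu),\qquad y^*=S_hu^*,\qquad q^*=S_h(y_d-y^*). \tag{2.4}$$

Finally, we put
$$\Lambda(h,\nu)=\min\{1,\ h\nu^{-1/2},\ h^2\nu^{-3/2}\}.$$

**Theorem 2.1.** *Suppose (A1), (A2) and $\|y_d\|\le R$. With a constant $c$ independent of $h$, $\nu$ and $y_d$,*

$$\|\bar u-\tilde u\|\le c\Lambda(h,\nu),\qquad \|\bar y-y_h\|\le c\min\{h,h^2/\nu\},\qquad \|\bar u-\tilde u\|_\mu\le ch^2\nu^{-3/2}.$$

*Moreover, $\|\bar u-u^*\|\le c\min\{1,h^2/\nu\}$. For the centroid rule, $\|\bar u-u_h\|\le c\min\{1,h\nu^{-1/2}\}$.*

The proof is given in section 4. It uses no assumption on the active set. The lower bounds concern the following model situation.

**(A3)** $\Omega=(0,1)^2$, $a=-1$, $b=1$. The mesh consists of squares of side $h=1/n$, each of which is halved by its rising diagonal.

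**Theorem 2.2.** *Suppose (A2) and (A3). There are positive numbers $c,R,h_0,\nu_0$, depending only on the quadrature rule, with the following property. For all $h\le h_0$ and $\nu\le\nu_0$ there is a target with $\|y_d\|_\infty\le R$ and*

$$\|\bar u-\tilde u\|\ge c\,\Lambda(h,\nu).$$

The next result shows that, for $\nu\ge h$, the loss is not caused by the particular formula for $\tilde u$. Let $Z=[\frac38,\frac58]\times[\frac58,\frac34]$.

**Theorem 2.3.** *Suppose (A2) and (A3). There are positive numbers $c,c_0,R,h_0,\nu_0$, depending only on the quadrature rule, with the following property. For all $h\le h_0$ and $\nu\le\nu_0$ there are two targets with $\|y_d^j\|_\infty\le R$ whose discrete controls and discrete adjoint states coincide in $\{x_2\ge\frac12\}$, although*

$$\|\bar u^1-\bar u^2\|_{L^2(Z)}\ge c\min\{h^{1/2},\,h^2\nu^{-3/2}\}. \tag{2.5}$$

*One of these targets satisfies $\|\bar y-y_h\|\ge c\min\{h,h^2/\nu\}$. If $h\le c_0\nu$, then one of them satisfies $\|\bar u-\tilde u\|_\mu\ge ch^2\nu^{-3/2}$.*

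**Corollary 2.4.** *In the situation of Theorem 2.3, let $\hat u$ be computed by any procedure, linear or not, for which $\hat u(x)$ is determined by $x,h,\nu$ and by the values of $u_h$ and $q_h$ within distance $\frac18$ of $x$. Then one of the two targets satisfies*

$$\|\bar u-\hat u\|\ge\tfrac c2\min\{h^{1/2},\,h^2\nu^{-3/2}\}.$$

Indeed, both targets produce the same $\hat u$ on $Z$. The corollary covers, for instance, patch recovery and local filtering of the adjoint state. For $\nu\ge h$ it matches the upper bound for $\tilde u$.

Theorems 2.2 and 2.3 are proved in section 5. They are worst-case statements, and their proofs use the uniform mesh. We do not claim that these rates occur on every mesh or for a single fixed target.

## 3. Auxiliary results

We start from the standard estimates [5, 9]

$$\|Sg\|_{H^2(\Omega)}\le c\|g\|,\qquad \|(S-S_h)g\|+h\|\nabla(S-S_h)g\|\le ch^2\|g\|. \tag{3.1}$$

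Apply the scaled embedding $\|f\|_{L^\infty(T)}\le c(h^{-1}\|f\|_{L^2(T)}+h|f|_{H^2(T)})$ to $f=(S-S_h)g$. This gives

$$\|(S-S_h)g\|_\mu+h\|(S-S_h)g\|_\infty\le ch^2\|g\|,\qquad \|S_hg\|_\infty+\|\nabla S_hg\|\le c\|g\|. \tag{3.2}$$

Since $\|v\|_\mu\le c\|v\|$ on $V_h$, we can write $y_h=S_hf$ with $\|f\|\le c$. Hence $\bar y$, $y^*$ and $y_h$ are bounded in the maximum norm by a constant independent of $h$, $\nu$ and $y_d$.

We also need the function $\Phi(s)=\max_{a\le u\le b}(su-\frac\nu2u^2)$. The maximum is attained at $u=\Pi(s/\nu)$. Strong concavity in $u$ yields

$$\Phi(s)-\Phi(t)-\Pi(t/\nu)(s-t)\ge\frac\nu2\big(\Pi(s/\nu)-\Pi(t/\nu)\big)^2. \tag{3.3}$$

Exchanging $s$ and $t$ and adding, we obtain

$$\big(\Pi(s/\nu)-\Pi(t/\nu)\big)(s-t)\ge\nu\big(\Pi(s/\nu)-\Pi(t/\nu)\big)^2. \tag{3.4}$$

The first lemma is a discrete counterpart of the known fact that the positive part of a function with integrable second derivatives has a bounded Hessian, see Savaré [13].

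**Lemma 3.1.** *Suppose (A1) and (A2), and let $v=S_hg$. For every $t\in\mathbb R$,*

$$\sum_{T\in T_h}\Big|\int_T(v-t)_+\,d\delta\Big|\le ch^2\|g\|.$$

*Proof.* By continuity we may assume that $t$ is not a value of $v$ at a vertex. In particular, $t\ne0$. Let $v_-$ and $v_+$ be the minimum and the maximum of $v$ on $T$. Let $l_T(t)$ be the length of $T\cap\{v=t\}$.

If $t\notin(v_-,v_+)$, the rule is exact on $T$. Otherwise put $m=\min(t-v_-,v_+-t)$. The functions $(v-t)_+$ and $(t-v)_+$ have the same quadrature error, and one of them takes its values in $[0,m]$. Hence the error is at most $m|T|$.

The function $l_T$ is concave on $[v_-,v_+]$, and its integral is $|\nabla v|\,|T|$. Therefore
$$l_T(t)\ge \frac{m\,|\nabla v|\,|T|}{(v_+-v_-)^2}.$$
Since $v_+-v_-\le ch|\nabla v|$, we arrive at

$$\Big|\int_T(v-t)_+\,d\delta\Big|\le ch^2\,|\nabla v|_T|\;l_T(t).$$

Let $t>0$; for $t<0$, use the set $\{v<t\}$ instead. The set $\{v>t\}$ does not touch $\partial\Omega$. We apply the divergence theorem to the constant field $\nabla v$ on each $T\cap\{v>t\}$ and sum over $T$. This bounds $\sum_T|\nabla v|_T|\,l_T(t)$ by the total jump of $\partial_nv$ over the interior edges.

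The gradient of $Sg$ has no jumps. By the trace inequality and (3.1), the total jump is thus at most

$$c\big(h^{-1}\|\nabla(v-Sg)\|_{L^1(\Omega)}+\|D^2Sg\|_{L^1(\Omega)}\big)\le c\|g\|.\qquad\square$$

**Lemma 3.2.** *Under the same assumptions,*

$$\Big|\int\Phi(v)\,d\delta\Big|\le ch^2\|g\|,\qquad \big\|S_h\big(\Pi(v/\nu)\,\delta\big)\big\|\le c\,\frac{h^2}\nu\,\|g\|.$$

*Proof.* We have

$$\Phi(s)=as-\frac\nu2a^2+\frac1\nu\int_{\nu a}^{\nu b}(s-t)_+\,dt,\qquad \Pi(s/\nu)=a+\frac{(s-\nu a)_+-(s-\nu b)_+}\nu .$$

The first estimate is now immediate from Lemma 3.1.

For the second one, put $u=\Pi(v/\nu)$ and $\varphi=S_hf$ with $f\in L^2(\Omega)$. Let $x_T$ be the centroid of $T$. Because $\varphi$ is linear on $T$,

$$\int_Tu\varphi\,d\delta=\varphi(x_T)\int_Tu\,d\delta+\int_T(u-u(x_T))(\varphi-\varphi(x_T))\,d\delta .$$

We sum over $T$. We use Lemma 3.1 for the first term, and the Lipschitz continuity of $\Pi$ for the second. By (3.2),

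$$|(S_h(u\delta),f)|=\Big|\int u\varphi\,d\delta\Big|\le c\,\frac{h^2}\nu\big(\|g\|\,\|\varphi\|_\infty+\|\nabla v\|\,\|\nabla\varphi\|\big)\le c\,\frac{h^2}\nu\|g\|\,\|f\|.\qquad\square$$

In the examples we prescribe the discrete solution and compute the target from it. Let $I_h$ denote nodal interpolation.

**Lemma 3.3.** *Suppose (A2) and (A3). Let $q\in C^4(\bar\Omega)$ vanish on $\partial\Omega$. There is a function $\rho$, depending linearly on $q$, with $\|\rho\|_\infty\le ch^2\|q\|_{C^4}$ and $S_h(-\Delta q+\rho)=I_hq$. Consequently,*

$$q_h=I_hq,\qquad \tilde u=\Pi(q_h/\nu),\qquad y_h=S_h(\tilde u\mu)$$

*is the solution of (2.3) for the target $y_d=y_h-\Delta q+\rho$.*

*Proof.* Let $\varphi_i$ be the hat function of an interior vertex $x^i$. The stiffness matrix is the five-point stencil. Moreover, $\varphi_i$ is even about $x^i$ and has integral $h^2$. Hence $(\nabla I_hq,\nabla\varphi_i)$ and $(-\Delta q,\varphi_i)$ are both equal to $-h^2\Delta q(x^i)+O(h^4\|q\|_{C^4})$. Let $r_i$ be the first of these numbers minus the second.

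We use the dual basis known from mortar methods [16]: $\varphi_i^*=4\varphi_i-1$ on the support of $\varphi_i$, and $\varphi_i^*=0$ elsewhere. Then $(\varphi_i^*,\varphi_j)$ equals $h^2$ for $i=j$ and vanishes otherwise. The function $\rho=h^{-2}\sum_ir_i\varphi_i^*$ has the required properties. $\square$

## 4. Upper bounds

*Proof of Theorem 2.1.* We first treat the variational discretization, by the argument of [10]. Put $D^*=u^*-\bar u$ and $Y^*=y^*-\bar y$. Then

$$q^*-\bar q=(S_h-S)(y_d-y^*)-SY^*,\qquad SD^*=Y^*-(S_h-S)u^*. \tag{4.1}$$

From (3.4) and (3.1) we get

$$\nu\|D^*\|^2\le(D^*,q^*-\bar q)\le ch^2\|D^*\|-\|Y^*\|^2+ch^2\|Y^*\|.$$

Using either $\|D^*\|\le c$ or Young's inequality, we find

$$\nu\|D^*\|^2+\|Y^*\|^2\le c\min\{h^2,h^4/\nu\}. \tag{4.2}$$

This gives the assertion on $u^*$.

Next, we compare (2.3) with (2.4). Put $D=\tilde u-u^*$, $Y=y_h-y^*$ and $e=q_h-q^*=-S_hY$. There are two representations

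$$Y=S_hD+S_h(\tilde u\delta)=S_h(D\mu)+S_h(u^*\delta).$$

Testing them with $Y$ yields

$$\|Y\|^2+\int De\,dx=(S_h(\tilde u\delta),Y),\qquad \|Y\|^2+\int De\,d\mu=(S_h(u^*\delta),Y).$$

By (3.4) and Lemma 3.2, it follows that

$$\nu\|D\|^2+\nu\|D\|_\mu^2+\|Y\|^2\le ch^4\nu^{-2}. \tag{4.3}$$

A second bound comes from the identity $\|Y\|^2=\int u^*e\,dx-\int\tilde ue\,d\mu$. Inequality (3.3) gives

$$u^*e\le\Phi(q_h)-\Phi(q^*)-\frac\nu2D^2,\qquad -\tilde ue\le\Phi(q^*)-\Phi(q_h).$$

Hence, again by Lemma 3.2,

$$\|Y\|^2+\frac\nu2\|D\|^2\le\int\big(\Phi(q^*)-\Phi(q_h)\big)\,d\delta\le ch^2. \tag{4.4}$$

The estimates for $\|\bar u-\tilde u\|$ and $\|\bar y-y_h\|$ follow from (4.2)–(4.4) and the boundedness of the controls.

For the discrete norm, (4.1), (3.2) and (4.2) show

$$\|D^*\|_\mu\le\nu^{-1}\|q^*-\bar q\|_\mu\le c\nu^{-1}(h^2+\|Y^*\|)\le ch^2\nu^{-3/2}.$$

It remains to add the bound for $\|D\|_\mu$ from (4.3).

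Finally, consider the centroid rule. We integrate (3.3) over $T$ with $s=q_h(x)$ and $t=q_h(x_T)$. The linear term drops out, and we obtain

$$\frac\nu2\|\tilde u-u_h\|^2\le-\int\Phi(q_h)\,d\delta\le ch^2 .$$

This proves the estimate for $u_h$. $\square$

## 5. Examples

From now on, (A2) and (A3) are in force. Inside $\Omega$, the measure $\mu$ is $h$-periodic in both directions, with mass $h^2$ per period cell.

The quadrature nodes have only finitely many abscissae modulo $h$. So we can choose $\alpha\ge0$ and $\gamma>0$ with $\alpha+4\gamma\le1$ such that no node satisfies $x_1/h\in(\alpha,\alpha+4\gamma)+\mathbb Z$. We call the points of $(\alpha+2\gamma+\mathbb Z)h$ *gap centres*. The abscissae of all nodes and all vertices have distance at least $2\gamma h$ from the gap centres. For the centroid rule one can take $\alpha=\frac13$ and $\gamma=\frac1{12}$.

We fix three smooth functions $\beta,\chi,\psi:[0,1]\to[0,1]$:

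- $\beta$ is concave, vanishes at $0$ and $1$, and equals $1$ on $[\frac18,\frac78]$;
- $\chi$ has its support in $(\frac14,\frac34)$ and equals $1$ on $[\frac38,\frac58]$;
- $\psi\not\equiv0$ has its support in $(\frac14,\frac38)$, and it first increases and then decreases.

We always assume $h\le\frac1{64}$.

### Example 1. Many thin layers

Let $\nu\le h/C_0$, where the large constant $C_0$ is fixed below. We construct two targets whose exact controls are close to each other, while their post-processed controls are not.

Choose a smooth function $\zeta$ with $\zeta(t+1)=-\zeta(t)$, with $\zeta(t)=t$ for $|t|\le\frac14$, and with $\zeta\ge\frac14$ on $[\frac14,\frac34]$. Let $\xi$ be a gap centre. Put

$$\sigma=\frac{2\nu}{\gamma h},\qquad \ell=h\max\{4,\lceil\sigma/h\rceil\},$$

$$q^1=\sigma\ell\,\zeta\Big(\frac{x_1-\xi}\ell\Big)\beta(x_1)\beta(x_2),\qquad q^2=q^1+\nu\chi(x_1)\chi(x_2).$$

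For small $h$ and large $C_0$ we have $\ell\le\frac1{64}$. Since $\ell\ge\max(\sigma,h)$, we find $\|\Delta q^j\|_\infty+h^2\|q^j\|_{C^4}\le c$. Thus Lemma 3.3 provides targets with $\|y_d^j\|_\infty\le c$.

Consider the triangles on which $q_h^1\ne q_h^2$. They lie in $[\frac18,\frac78]^2$, where $q^1$ depends on $x_1$ only and vanishes exactly at the gap centres $\xi+\ell\mathbb Z$. There are two kinds of mesh columns.

- If the column contains such a zero, then $q_h^1=q^1$ is linear in it, with slope $\pm\sigma$. So $|q_h^1|\ge2\gamma\sigma h=4\nu$ in its quadrature nodes.
- In any other column, the vertex values of $q^1$ have one sign and modulus at least $4\nu$.

Because $|q_h^2-q_h^1|\le\nu$, the functions $\tilde u^1$ and $\tilde u^2$ agree in all quadrature nodes of $\bar\Omega$. Hence $y_h^1=y_h^2$, and Lemma 3.3 gives $\|y_d^1-y_d^2\|\le c\nu$. By (3.4) and (2.1),

$$\nu\|\bar u^1-\bar u^2\|^2\le(\bar y^1-\bar y^2,\,y_d^1-y_d^2)-\|\bar y^1-\bar y^2\|^2\le\tfrac14\|y_d^1-y_d^2\|^2\le c\nu^2 .$$

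On the other hand, $\tilde u^2-\tilde u^1=1$ on the part of $[\frac7{16},\frac9{16}]^2$ where $-\nu\le q_h^1\le0$. This part contains at least $c/\ell$ strips of width $\gamma h/2$ and length $\frac18$. Therefore
$$\|\tilde u^1-\tilde u^2\|^2\ge ch/\ell\ge c\min\{1,h^2/\nu\}.$$
We conclude that

$$\|\bar u^1-\tilde u^1\|+\|\bar u^2-\tilde u^2\|\ge c\min\{1,h\nu^{-1/2}\}-c'\nu^{1/2}.$$

The constants $c$ and $c'$ do not depend on $C_0$. For large $C_0$, the last term can be absorbed. This proves Theorem 2.2 in the range $\nu\le h/C_0$.

### Example 2. One layer

We now prove Theorem 2.3. A number $\sigma_0\ge1$ will be fixed in Step 4. Until then, the constants $c,c'$ are independent of $\sigma_0$, while $h_0$ and $\nu_0$ are taken small in dependence on $\sigma_0$.

*Step 1. Construction.* Let $w_0=2\nu/\sigma_0$. If $w_0\le\gamma h$, set $k=0$ and $w=w_0$. Otherwise, let $k\ge0$ be the largest integer with $(k+\gamma)h\le w_0$, and set $w=(k+\gamma)h$. Define

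$$\sigma=\frac{2\nu}w,\qquad \Theta=\frac{h^2}{\max(h,w)}.$$

Then
$$\sigma_0\le\sigma\le(1+1/\gamma)\sigma_0,\qquad w-kh=\min(w,\gamma h).$$
We may assume $w\le\frac1{32}$. Since $\sigma h^2=\Theta\max(\sigma h,2\nu)$, we may also assume

$$\sigma h^2\le\Theta/\sigma_0. \tag{5.1}$$

Take a gap centre $\xi$ with $|\xi-\frac12|\le h$, and put $x_*=\xi+w/2$. We apply Lemma 3.3 to

$$q^1=\sigma(x_1-x_*)\beta(x_1)\beta(x_2),\qquad q^2=q^1+\gamma\sigma h\,\chi(x_1)\psi(x_2).$$

We have $\|q^j\|_{C^4}\le c\sigma$, and thus $\|y_d^j\|_\infty\le c\sigma$. The discrete adjoint states coincide for $x_2\ge\frac7{16}$. So the discrete controls coincide for $x_2\ge\frac12$.

Let $P(t)=\Pi(2(t-x_*)/w)$. This function rises linearly from $-1$ to $1$ on $[\xi,\xi+w]$. With the one-dimensional interpolant $\psi_h$ of $\psi$, we have

$$\tilde u^2-\tilde u^1=P\big(x_1+\gamma h\psi_h(x_2)\big)-P(x_1)\quad\text{in }\Omega. \tag{5.2}$$

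Indeed, both sides vanish where $\psi_h(x_2)=0$. If $\psi_h(x_2)>0$ and $|x_1-\frac12|\le\frac1{16}$, then $q_h^1=\sigma(x_1-x_*)$ and $q_h^2=q_h^1+\gamma\sigma h\psi_h(x_2)$. In the remaining points, either $q_h^1=q_h^2$ or both controls are at the same bound, and the right-hand side is zero.

*Step 2. A weighted estimate.* Let $d(x)=\operatorname{dist}(x,\partial\Omega)$. For $E>0$, put

$$B_E^j=\Pi\big((q^j+E)/\nu\big)-\Pi\big((q^j-E)/\nu\big).$$

We claim that there is an $\varepsilon>0$, independent of all parameters, such that

$$\int_\Omega d\,B_E^j\,dx\le cE/\sigma\qquad\text{whenever }\ \nu+E\le\varepsilon^2\sigma. \tag{5.3}$$

The functions $\omega(t)=(t-x_*)\beta(t)$ and $\beta$ have only simple zeros. Choose $\varepsilon$, uniformly in $x_*$, such that $|\omega'|\ge\varepsilon$ where $|\omega|\le\varepsilon$, and $|\beta'|\ge\varepsilon$ where $\beta\le\varepsilon$.

Suppose that $|q^1(x)|\le\varepsilon^2\sigma$. If $|\omega(x_1)|\le\varepsilon$, then $|\partial_1q^1|\ge\sigma\varepsilon\beta(x_2)$. Otherwise $\beta(x_2)\le\varepsilon$, and $|\partial_2q^1|\ge\sigma\varepsilon^2$. On the support of $\chi\psi$ we have $\partial_1q^2\ge\sigma/2$, and elsewhere $q^2=q^1$. Hence
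$$\sigma d\le c|\nabla q^j|\quad\text{on }\{|q^j|\le\varepsilon^2\sigma\}.$$

Next, $\omega$ is convex on $[0,\frac18]$, linear on $[\frac18,\frac78]$, and concave on $[\frac78,1]$. Together with the choice of $\beta$ and $\psi$, this shows that $q^j$ has a bounded number of monotone pieces on every line parallel to an axis. Consequently, $\int|\nabla\Pi((q^j+s)/\nu)|\,dx\le c$ for every $s$. We obtain

$$\int d\,B_E^j\,dx=\int_{-E}^E\frac1\nu\int_{\{|q^j+s|<\nu\}}d\,dx\,ds\le\frac c\sigma\int_{-E}^E\int\big|\nabla\Pi((q^j+s)/\nu)\big|\,dx\,ds\le\frac{cE}\sigma .$$

*Step 3. The error of the adjoint state.* Let $G_x$ be the Green's function of (1.2) with pole $x$. Then $\|G_x\|\le c$, and $S^2$ has the kernel $\kappa_x=SG_x$.

The sine series of this kernel has coefficients of size $(m^2+n^2)^{-2}$. Therefore $\kappa_x(x')$ is Lipschitz continuous on $\bar\Omega\times\bar\Omega$. Moreover, $\kappa_x(x')=(G_x,G_{x'})$ is positive for interior points. Together with (3.2), we have

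$$0\le\kappa_x\le c\,d,\qquad \kappa_x(x')\ge c\ \text{ for }x,x'\in[\tfrac18,\tfrac78]^2,\qquad \|S_hG_x-\kappa_x\|_\infty\le ch. \tag{5.4}$$

Put $e^j=\bar q^j-q_h^j$ and $z^j=S_h(\tilde u^j\delta)$. From (2.1) and the form of the target, we get

$$e^j=(q^j-q_h^j)+S\rho^j+S(y_h^j-\bar y^j). \tag{5.5}$$

Inserting $y_h^j=S_h\tilde u^j+z^j$ and using (3.1), we can write this as

$$e^j=r^j+Sz^j+S^2(\tilde u^j-\bar u^j),\qquad \|r^j\|_\infty\le c\sigma h^2. \tag{5.6}$$

We show that $\|Sz^j\|_\infty\le c\Theta$. First, Lemma 3.2 gives
$$\|Sz^j\|_\infty\le c\|z^j\|\le c\sigma h^2/\nu=2ch^2/w.$$
Second, since $S_hG_x$ is linear on each triangle,

$$Sz^j(x)=\int\tilde u^j\,S_hG_x\,d\delta=\sum_T\int_T\big(\tilde u^j-\tilde u^j(x_T)\big)S_hG_x\,d\delta .$$

Let $x'\in T$ be arbitrary. The oscillation of $\tilde u^j$ on $T$ is at most $B_E^j(x')$ with $E=c\sigma h$. By (5.4), $|S_hG_x|\le c(d(x')+h)$ on $T$. So (5.3) yields

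$$|Sz^j(x)|\le c\int(d+h)B_E^j\,dx'\le ch.$$

The two bounds together give $\|Sz^j\|_\infty\le c\Theta$.

It remains to treat the last term of (5.6). Take $E=\|e^j\|_\infty+\|q^j-q_h^j\|_\infty$, so that $|\tilde u^j-\bar u^j|\le B_E^j$. By (5.5) and Theorem 2.1, $E\le C(\sigma_0)h$. Hence (5.3) is applicable for small $h$ and $\nu$, and (5.4) gives

$$\|S^2(\tilde u^j-\bar u^j)\|_\infty\le\frac c\sigma\big(\|e^j\|_\infty+\sigma h^2\big).$$

For large $\sigma_0$, this term can be absorbed in (5.6). In view of (5.1), we arrive at

$$\|e^j\|_\infty\le c\Theta,\qquad \|e^j-Sz^j\|_\infty\le c\Theta/\sigma_0. \tag{5.7}$$

*Step 4. The missing mass.* Define the strips
$$L=(\xi,\xi+w)\times(0,1),\qquad L'=(\xi,\xi+kh)\times(0,1).$$
The shift in (5.2) is at most $\gamma h$. The points $\xi$ and $\xi+kh$ are gap centres, and $w-kh\le\gamma h$. Hence no node crosses a kink of $P$ during the shift. In the quadrature nodes we therefore have

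$$\tilde u^2-\tilde u^1=\frac{2\gamma h}w\,\psi_h\ \text{ in }L',\qquad \tilde u^2-\tilde u^1=0\ \text{ outside }L'.$$

Fix $x\in Z$. We split $L'$ into period cells of $\mu$. The function $\psi_h\kappa_x$ is uniformly Lipschitz continuous, and $|L'|\le w$. Thus

$$\int(\tilde u^2-\tilde u^1)\kappa_x\,d\mu=\frac{2\gamma h}w\Big(\int_{L'}\psi_h\kappa_x\,dx'+O(wh)\Big).$$

For the Lebesgue integral we use the identity

$$\int\big(P(t+s)-P(t)\big)f(t)\,dt=\frac2w\int_0^s\int_\xi^{\xi+w}f(t-\tau)\,dt\,d\tau$$

with $s=\gamma h\psi_h(x_2')$. It gives

$$\int(\tilde u^2-\tilde u^1)\kappa_x\,dx'=\frac{2\gamma h}w\Big(\int_L\psi_h\kappa_x\,dx'+O(wh)\Big).$$

The same formulas with $1$ in place of $\kappa_x$ show that $(\tilde u^2-\tilde u^1)\delta$ has total variation at most $ch$. By (5.4), we may therefore replace $\kappa_x$ by $S_hG_x$ at the price of $O(h^2)$. Subtracting the two formulas, we obtain

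$$S(z^1-z^2)(x)=\frac{2\gamma h}w\int_{L\setminus L'}\psi_h\kappa_x\,dx'+O(h^2)\ge c\,\frac hw\min(w,\gamma h)-c'h^2\ge c\Theta-c'h^2 .$$

We combine this with (5.7) and (5.1), and we fix $\sigma_0$ sufficiently large. Since $q_h^1=q_h^2$ on $Z$, there is a constant $c_1>0$ with

$$\bar q^1-\bar q^2=e^1-e^2\ge\eta:=c_1\Theta\quad\text{on }Z. \tag{5.8}$$

From now on, constants may depend on $\sigma_0$. In particular, $w$ is comparable to $\nu$, and $\Theta$ is comparable to $\min\{h,h^2/\nu\}$.

*Step 5. The error of the control.* By (5.8), we have $(\bar u^1-\bar u^2)^2\ge F(\bar q^1)$ on $Z$, where

$$F(t)=\big(\Pi(t/\nu)-\Pi((t-\eta)/\nu)\big)^2 .$$

If $\eta\le\nu$, then $F=\eta^2/\nu^2$ on $[0,\nu]$. If $\eta>\nu$, then $F\ge\frac14$ on $[0,\eta]$.

On $Z$ we have $\bar q^1=\sigma(x_1-x_*)+e^1$. By (5.7), this function takes all values in $[0,\max(\nu,\eta)]$ on each horizontal section of $Z$, provided that $h$ and $\nu$ are small. Moreover, $\|\Delta\bar q^1\|_\infty\le c$, so interior regularity gives $|\nabla\bar q^1|\le c$ on $Z$. It follows that

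$$\|\bar u^1-\bar u^2\|_{L^2(Z)}^2\ge c\int_ZF(\bar q^1)\,|\partial_1\bar q^1|\,dx\ge c\min\{\eta,\eta^2/\nu\}\ge c\min\{h,h^4\nu^{-3}\}.$$

This is (2.5).

For the state, (5.5) and (5.8) imply
$$\eta\le ch^2+c\|y_h^1-\bar y^1\|+c\|y_h^2-\bar y^2\|.$$
Since $h^2/\Theta=\max(h,w)$ is small, the asserted lower bound follows.

Finally, let $h\le c_0\nu$ with $c_0$ so small that $w\ge4h$ and $\|e^j\|_\infty\le\nu/2$. The set $Z\cap\{|x_1-x_*|\le w/4\}$ has $\mu$-measure at least $cw$. On this set $|\bar q^j|\le\nu$, and hence $\bar u^1-\bar u^2\ge\eta/\nu$, while $\tilde u^1=\tilde u^2$. Therefore one of the two targets satisfies
$$\|\bar u-\tilde u\|_\mu\ge c\,w^{1/2}\eta/\nu\ge ch^2\nu^{-3/2}.$$
Theorem 2.3 is proved. $\square$

*Proof of Theorem 2.2.* The range $\nu\le h/C_0$ was settled in Example 1. If $h<C_0\nu$, then $h^2\nu^{-3/2}\le C_0^{3/2}h^{1/2}$. In this case the assertion follows from Corollary 2.4 with $\hat u=\tilde u$. $\square$

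**Remark 5.1.** Under (A3), the bound $ch^2/\nu$ for variational discretization is also attained if $\nu\ge Ch^2$ with a large constant $C$. Thus, for small $\nu\ge h$, the worst-case errors of the two methods differ by exactly the order $\nu^{-1/2}$.

To see this, take a smooth function $\theta\ne0$ with $|\theta|\le1$ and mean value zero, supported in the interior of one half of the unit square cut along its rising diagonal. Extend it periodically, and put
$$\bar q(x)=h^2\theta(x/h),\qquad \bar u=\bar q/\nu,\qquad y_d=S\bar u-\Delta\bar q.$$
Then (2.1) holds, $\|y_d\|_\infty\le c$, and $\|\bar u\|=ch^2/\nu$.

The function $\Delta\bar q$ is orthogonal to $V_h$. So $u^*$ is also the variational solution for the target $S\bar u$, and comparison with the zero control gives $\nu\|u^*\|^2\le\|S\bar u\|^2$. Since $\bar u$ has mean value zero on every triangle, $\|S\bar u\|\le ch\|\bar u\|$. For large $C$ we get $\|u^*\|\le\frac12\|\bar u\|$, and hence $\|\bar u-u^*\|\ge ch^2/\nu$.
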